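# Protecting Suppressed Microdata: Sampling and Then Minimizing Is Optimal up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A table that fails a publishing requirement, such as *l*-eligibility, is usually repaired by suppressing as few records as possible. An adversary who knows this rule can infer what the suppressed records contain. For skewed data, Xu, Wang, Fu and Wong countered a related attack by placing a random step before minimal suppression. They compared their algorithm only with others of the same form.

In this paper, we consider arbitrary requirements and all suppression algorithms that treat identifiers symmetrically. We ask that every *unpublished* record receive the guarantee of pure ε-differential privacy, even if the adversary sees whose records were published. One algorithm achieves this for every requirement: sample the table, then publish the best valid subset of the sample. We prove that it is nearly optimal for every requirement, utility function and table. Given privacy parameter O(ε log(k/δ)), it reaches each utility level with at least 1−δ times the probability of any competitor that has parameter ε and publishes at most k records. No algorithm can avoid the factor log k, even for *l*-eligibility. For *l*-eligibility we also find the asymptotically least suppression, both when the table size is secret and, for a fixed set of values of positive frequency, when it is public.

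## 1 Introduction

Microdata T(QI, SA) lists a quasi-identifier QI and a sensitive attribute SA for each person. Before it is released, it typically has to meet a requirement. For example, T can be partitioned into *l*-diverse groups [2] exactly when it is *l-eligible*, meaning that no SA value occupies more than a fraction 1/*l* of the records [3]. Other requirements concern outliers, class balance or integrity constraints. A table that fails is split into a published part $T_P$ and a suppressed part $T_S$.

### 1.1 Motivations

The split depends on the data, so it carries information about $T_S$. Three responses are natural.

**Solution 1: Suppress blindly.** A random sample leaks nothing through the way it was chosen. But a large sample of a skewed table is still skewed.

**Solution 2: Design a defence for each requirement.** R-suppression [1] does this for *l*-eligibility. It lowers the most frequent value to a random level and then suppresses minimally. Its analysis uses a particular model of the adversary's beliefs, and it does not exclude a much better algorithm of another form.

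**Solution 3: Sample, then minimize.** This keeps the two steps of R-suppression, but the random step ignores both the data and the requirement. It looks wasteful, since it may discard exactly the records that the requirement needs. We show that it can never be improved by much.

### 1.2 Attacks on Suppressed Records

**Example 1** Let $l=3$ and let T have the SA counts $\{S_1{:}10,\ S_2{:}3,\ S_3{:}3,\ S_4{:}1,\ S_5{:}1\}$. Minimal suppression publishes the counts $\{4,3,3,1,1\}$. It removes only records whose value ends at the highest level. So an adversary who knows that Alice is in T, and does not find her in $T_P$, is certain that she has $S_1$. Alice is exposed because she was suppressed. ■

R-suppression is meant to hide which value dominates, and it does not prevent all inferences of this kind. In Example 5 of [1], the adversary can rule out the two rare values for every suppressed person.

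### 1.3 Contributions

We call an algorithm *ε-ignorable* if an unpublished record changes the probability of the observed release by a factor of at most $e^{\varepsilon}$. This condition involves no prior. All results concern algorithms that treat identifiers symmetrically (Section 2).

- *Privacy.* Solution 3, called SM-suppression, is ε-ignorable for every requirement and utility (Theorem 1).
- *Characterization.* On any table, the possible output distributions of ε-ignorable algorithms are the *spread* distributions, up to a factor e in the spread parameter and a factor 2 in probability (Theorem 2).
- *Optimality.* With parameter $O(\varepsilon\log(k/\delta))$, SM-suppression matches every ε-ignorable algorithm on every table, up to a factor $1-\delta$ in probability, where k bounds the competitor's release (Theorem 3). This is the main result.
- *The logarithm.* It disappears if the requirement may be relaxed slightly. If the requirement is closed under subsets and the utility is subadditive, SM-suppression is a 4-approximation at the same ε (Theorem 4). In general no algorithm can avoid the logarithm (Theorem 5).
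- *Skewed data.* For *l*-eligibility, SM-suppression is asymptotically optimal at the same ε once the release is much larger than $l\log l$ (Theorem 6). If $|T|$ is public and only contents are protected, a linear program gives the least limiting suppression rate, for a fixed set of values of positive frequency (Theorem 7).

Ignorability protects unpublished individuals. Published ones rely on the requirement and on later anonymization. Aggregate facts, such as which value dominates, are not hidden, so the goal differs from the *l*-dichotomy of [1].

### 1.4 Related Work

Attacks that use knowledge of the anonymization algorithm were identified in [4][5]. Transparent *l*-diversity [6] resists them, using algorithms specific to that principle and a particular model of the adversary. We allow any requirement and any prior, but treat record suppression only.

Our definition applies the likelihood ratio of differential privacy [7] to Rubin's "missing at random" condition [8]. The closest work is one-sided differential privacy [9]. There a fixed policy marks each record as sensitive or not, and the others are published with probability $1-e^{-\varepsilon}$. That algorithm is SM-suppression for a requirement checked one record at a time. In our setting, whether a record may be published depends on all the others.

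Sampling is known to turn a one-sided likelihood bound into a two-sided one [10], [11, Lemma 7], and Theorem 1 adapts that idea. Sampling has also been combined with data-independent *k*-anonymization [12]. The work in [13] studies suppression before a differentially private mechanism, and finds uniform sampling hard to beat in experiments. Universal optimality in differential privacy is known for a single count [14] and fails for several other queries [15]. We know of no earlier optimality theorem for suppression under arbitrary requirements.

Our lower bounds are packing arguments in the style of [16]. Spread distributions come from Talagrand [17]. We use two theorems about them as black boxes: Bell's form [20] of the Kahn–Kalai threshold theorem [18][19], and the thinning theorem of Fang and Wang [22], which builds on Li [21]. Our contribution is the link between these distributions and privacy, and its consequences.

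## 2 Problem Statement

A *record* consists of an identifier and a *content* (its QI and SA values) from a finite domain. Records with equal content are *copies*. A *table* is a finite set of records with distinct identifiers. We write $T+r$ for T together with a record r whose identifier is new.

A *suppression algorithm* A maps each table T to a random subset $A(T)\subseteq T$. Its running time is unrestricted. We assume throughout that it is *anonymous*: renaming the identifiers in the input renames them in the output distribution. (Any algorithm becomes anonymous if identifiers are first permuted at random within a large finite pool. Our bounds then apply to its average over the permutation.)

A *requirement* $\mathcal R$ is any set of tables that contains ∅. A *utility* u is any real function on $\mathcal R$. Both are unchanged by renaming identifiers. A is *valid* if its output always lies in $\mathcal R$.

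Table 1. Notations

| Symbol | Meaning |
|---|---|
| $p(Y\mid T)$ | The probability that the algorithm outputs Y on T |
| $\varepsilon,\ q$ | The privacy parameter $\varepsilon>0$, and $q=1-e^{-\varepsilon}$ |
| $X[p]$ | A sample keeping each element of X independently with probability p |
| $F_v$ | The number of records of T with SA value v |

**Adversary Knowledge** The adversary knows the algorithm, may have any prior, and sees the release with its identifiers. The last assumption models an adversary who can link published records to people.

**Definition 1 (ε-Ignorability)** An algorithm is *ε-ignorable* if for all T, r and $Y\subseteq T$,
$$e^{-\varepsilon}\,p(Y\mid T)\ \le\ p(Y\mid T+r)\ \le\ e^{\varepsilon}\,p(Y\mid T).\quad■$$

An adversary who learns only that the table contains Y keeps her prior odds between T and $T+r$. By Bayes' rule, Definition 1 says precisely that knowing the algorithm moves these odds by a factor of at most $e^\varepsilon$, whatever the prior.

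In [1] the table size is public. In that case one may choose to protect only contents.

**Definition 2 (Weak ε-Ignorability)** An algorithm is *weakly ε-ignorable* if $p(Y\mid T+r)\le e^{\varepsilon}p(Y\mid T+r')$ whenever $Y\subseteq T$ and r, r′ have the same identifier. ■

We use Definition 1 until Section 6.2.

## 3 Deterministic Suppression

**Property 1** If A is ε-ignorable and $r\in T$, then $\Pr[r\in A(T)]\le q$. ■

*Proof:* $\Pr[r\notin A(T)]=\sum_{Y\subseteq T-r}p(Y\mid T)\ge e^{-\varepsilon}\sum_{Y\subseteq T-r}p(Y\mid T-r)=e^{-\varepsilon}$. □

So a deterministic ε-ignorable algorithm publishes nothing. Deterministic minimal suppression is still useful as a component. Suppose each record has a weight, and distinct sets have distinct total weights. Let $\mathrm{Opt}(S)$ be the subset of S in $\mathcal R$ with the largest utility, with ties broken by the largest total weight.

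**Property 2 (Consistency)** If $r\notin \mathrm{Opt}(S+r)$, then $\mathrm{Opt}(S+r)=\mathrm{Opt}(S)$. ■

This holds because a winner that avoids r is also a candidate for S, and it beats all other such candidates. In choice theory the property is called independence of irrelevant alternatives.

## 4 Randomized Suppression

### 4.1 SM-suppression

> **SM-suppression** ($\mathrm{SM}_\varepsilon$)
> Input: a table T. Output: $T_P$.
> STEP-1: Draw a sample $S=T[q]$, where $q=1-e^{-\varepsilon}$, and keep it secret.
> STEP-2: Give each record an independent uniform weight in [0,1]. Return $\mathrm{Opt}(S)$.

Figure 1 SM-suppression

The algorithm is valid and anonymous. It makes one call to the non-private optimizer, so it is efficient whenever Opt is.

### 4.2 Ignorability of SM-suppression

**Theorem 1 (Ignorability)** For every $\mathcal R$ and u, $\mathrm{SM}_\varepsilon$ satisfies
$$e^{-\varepsilon}p(Y\mid T)\le p(Y\mid T+r)\le p(Y\mid T)\qquad(Y\subseteq T).$$
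Hence it is both ε-ignorable and weakly ε-ignorable. ■

*Proof:* Run the algorithm on T and on $T+r$ with the same random choices for the records of T. With probability $e^{-\varepsilon}$, independently of those choices, r is not sampled and the outputs agree. This gives the first inequality. If the output on $T+r$ is $Y\subseteq T$, then by Property 2 the output on T is also Y. This gives the second. □

Sampling alone is not enough. Suppose STEP-2 published the whole sample unless it contained a value v, and nothing otherwise. If T lacks v, then $p(\varnothing\mid T)=e^{-\varepsilon|T|}$. One record with value v raises this to at least q, so the ratio is unbounded. Thus minimality, which caused the attack in Example 1, supplies half of the protection in Theorem 1.

## 5 Optimality of SM-Suppression

### 5.1 What Ignorable Algorithms Can Publish

**Definition 3 (Spread)** A random set Z is *σ-spread* if $\Pr[B\subseteq Z]\le\sigma^{|B|}$ for every set B. ■

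**Theorem 2 (Characterization)** Let T be any table.

1. If A is ε-ignorable, then $A(T)$ is $eq$-spread.
2. Let Z be a q-spread random subset of T whose distribution is unchanged by permuting copies. Then some ε-ignorable algorithm, on input T, outputs Z with probability 1/2 and ∅ otherwise. If Z always lies in $\mathcal R$, this algorithm is valid. ■

Part 1 extends Property 1 from single records to sets. The idea is that an algorithm that favours a set B must equally favour every duplicate of B, and a few added records create a great many duplicates.

*Proof of part 1:* Fix $B\subseteq T$ and let $b=\lfloor1/q\rfloor$. Form $T^+$ by adding $b-1$ new copies of each record of B. A record of B and its new copies form a *bundle*.

There are $b^{|B|}$ ways to choose one record from each bundle. For each choice, consider the event that $A(T^+)$ meets every bundle in exactly the chosen record. These events are disjoint, and by anonymity they are equally likely. For the choice of the original records, the event is $B\subseteq A(T^+)\subseteq T$. Applying Definition 1 once for each added record gives
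$$b^{-|B|}\ \ge\sum_{B\subseteq Y\subseteq T}p(Y\mid T^+)\ \ge\ (1-q)^{(b-1)|B|}\Pr[B\subseteq A(T)].$$

It remains to show that $b(1-q)^{b-1}\ge 1/(eq)$. The function $x(1-x)^{b-1}$ increases on $[0,1/b]$, and $1/(b+1)<q\le1/b$. Therefore
$$bq(1-q)^{b-1}\ge\Big(\frac b{b+1}\Big)^b\ge\frac1e.\quad□$$

Part 2 is proved in the Appendix.

### 5.2 Optimality for Every Requirement

We use the following form of the Park–Pham theorem.

**Fact 1** ([20, Theorems 3 and 5]) Let $k\ge2$ and $0<\sigma,\delta<1$. Let $\mathcal H$ be a family of subsets of a finite set X, each of size at most k. Call $\mathcal C$ a *cover* if every member of $\mathcal H$ contains a member of $\mathcal C$. Suppose every cover has $\sum_{C\in\mathcal C}\sigma^{|C|}>1/2$. If $48\sigma\log_2(k/\delta)\le p\le1$, then $X[p]$ contains a member of $\mathcal H$ with probability greater than $1-\delta$. ■

**Theorem 3 (Optimality of SM-suppression)** Let $k\ge2$, $0<\delta<1$ and $\varepsilon'=131\,\varepsilon\log_2(k/\delta)$. For every requirement, utility u, valid ε-ignorable algorithm A, table T and real θ,
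$$\Pr\big[u(\mathrm{SM}_{\varepsilon'}(T))\ge\theta\big]\ \ge\ (1-\delta)\,\Pr\big[u(A(T))\ge\theta\ \text{ and }\ |A(T)|\le k\big].\quad■$$

The competitor A may be designed for the particular T, u and θ.

*Proof:* Let $\mathcal G$ consist of the sets $Y\subseteq T$ in $\mathcal R$ with $u(Y)\ge\theta$ and $|Y|\le k$. Let $s=\Pr[A(T)\in\mathcal G]$, and let $P(x)$ be the probability that $T[x]$ contains a member of $\mathcal G$. SM-suppression reaches utility θ whenever its sample contains such a member. So it suffices to prove
$$P(1-e^{-\varepsilon'})\ge(1-\delta)s.$$
We may assume $s>0$ and $\varnothing\notin\mathcal G$.

Put $N=\lfloor1/s\rfloor$, so that $1/2<Ns\le1$. For an integer $L>\varepsilon'$, let
$$X=\{1,\dots,N\}\times T\times\{1,\dots,L\}.$$
For each $j\le N$, each $Y\in\mathcal G$ and each map $\phi:Y\to\{1,\dots,L\}$, put the set $\{(j,r,\phi(r)):r\in Y\}$ into $\mathcal H$, and give it mass $p(Y\mid T)L^{-|Y|}$, where p refers to A. The total mass is $Ns$.

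Let $\sigma=e\varepsilon/L$. We claim that the members of $\mathcal H$ containing a given $C\subseteq X$ have total mass at most $\sigma^{|C|}$. For $C=\varnothing$ this says $Ns\le1$. For other C the mass is zero unless the triples of C share one j and involve distinct records. In that case let B be the set of these records. By Theorem 2(1) and $q\le\varepsilon$, the mass is
$$L^{-|C|}\Pr[B\subseteq A(T),\ A(T)\in\mathcal G]\le\sigma^{|C|}.\tag{1}$$

Hence every cover has $\sum_C\sigma^{|C|}\ge Ns>1/2$. Since $48e<131$, Fact 1 shows that $X[\varepsilon'/L]$ contains a member of $\mathcal H$ with probability greater than $1-\delta$.

For a fixed j, the records r for which some triple $(j,r,\cdot)$ is sampled are distributed as $T[q_L]$, where $q_L=1-(1-\varepsilon'/L)^L$. A union bound over j gives $N\,P(q_L)>1-\delta$, and so $P(q_L)>(1-\delta)s$. Finally let $L\to\infty$. Then $q_L\to1-e^{-\varepsilon'}$, and P is continuous. □

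Integrating over θ gives the following.

**Corollary 1** If also $u\ge0$, then $E\,u(\mathrm{SM}_{\varepsilon'}(T))\ge(1-\delta)\,E\,u(A(T))$ for every table with at most k records. ■

We have not optimized the constant. The theorem is informative when ε is small, that is, when a small fraction of the table is released.

### 5.3 When the Logarithm Can Be Removed

**Fact 2** ([22, Theorem 1.2]) Let Z be a σ-spread random subset of a finite set X, and let $0<t,p<1$ satisfy $\frac p{1-p}\ge\frac{\sigma t}{1-t}$. Then $Z[t]$ and $X[p]$ can be coupled so that $Z[t]\subseteq X[p]$. ■

The source assumes $\sigma<1$. For $\sigma\ge1$ the statement is immediate, since then $p\ge t$.

For $0<\eta<1$, let $\mathcal R_\eta$ consist of the tables Y′ contained in some $Y\in\mathcal R$ with $|Y'|\ge(1-\eta)|Y|$. Let $u_\eta(Y')$ be the largest $u(Y)$ over these Y. For *l*-eligibility, a table in $\mathcal R_\eta$ has no frequency above $1/((1-\eta)l)$.

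**Theorem 4 (Constant factors)** Let A be valid and ε-ignorable, and let T be any table.

1. Let $0<\eta,\delta<1$. Run SM-suppression with $\mathcal R_\eta$, $u_\eta$ and $\varepsilon'=e\varepsilon/(\eta\delta)$. Then for every θ,
$$\Pr[u_\eta(\mathrm{SM}_{\varepsilon'}(T))\ge\theta]\ge(1-\delta)\Pr[u(A(T))\ge\theta].$$
2. Suppose $\mathcal R$ is closed under subsets, and $u(Y\cup Y')\le u(Y)+u(Y')$ for disjoint Y, Y′ with union in $\mathcal R$. Then $E\,u(\mathrm{SM}_\varepsilon(T))\ge\frac14E\,u(A(T))$. ■

*Proof:* The set $Z=A(T)$ is $eq$-spread by Theorem 2(1).

(1) Take $t=1-\eta\delta$. Given Z, Markov's inequality shows that $Z[t]$ omits at most $\eta|Z|$ records with probability at least $1-\delta$. In that case $Z[t]\in\mathcal R_\eta$ and $u_\eta(Z[t])\ge u(Z)$. For $p=1-e^{-\varepsilon'}$ we have $p/(1-p)\ge\varepsilon'\ge eqt/(1-t)$. By Fact 2, we may assume that the sample of STEP-1 contains $Z[t]$. The claim follows.

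(2) Split Z into four parts by assigning each record to a uniformly random part. Each part is distributed as $Z[1/4]$ and lies in $\mathcal R$, so $E\,u(Z)\le4E\,u(Z[1/4])$. Since $eq/3\le q/(1-q)$, Fact 2 places $Z[1/4]$ inside $T[q]$. Hence $E\,u(Z[1/4])\le E\,u(\mathrm{SM}_\varepsilon(T))$. □

### 5.4 The Logarithm Is Necessary

For exact requirements, no replacement for SM-suppression can avoid the factor $\log k$. The hard instances are skewed tables.

**Theorem 5 (Lower bound)** Let the requirement be *l*-eligibility with $l\ge2$ and at least $l+1$ possible SA values. Let $q=1/c$ for an integer $c\ge2$. There are tables $T_1,\dots,T_l$, none of them *l*-eligible, with these properties.

1. For each j, some valid ε-ignorable algorithm publishes *l* records of $T_j$ with probability 1/2.
2. If one valid ε′-ignorable algorithm has a nonempty output with probability at least 1/4 on every $T_j$, then $\varepsilon'\ge\frac\varepsilon2\ln\frac l4$. ■

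*Proof:* Let $T^*$ have 2c records with value $v_0$ and c records with each of $v_1,\dots,v_l$. Let $T_j$ be $T^*$ without the records with value $v_j$. It is not *l*-eligible, because $2c>(l+1)c/l$.

Choose one uniformly random record of each of the *l* values in $T_j$, independently. The resulting set is *l*-eligible and q-spread. So Theorem 2(2) gives part 1.

A nonempty *l*-eligible subset of $T_j$ contains all *l* values of $T_j$ and omits $v_j$. These families of subsets are therefore disjoint for different j. Adding c records turns $T_j$ into $T^*$, so on input $T^*$ each family has probability at least $e^{-\varepsilon'c}/4$. Thus $le^{-\varepsilon'c}/4\le1$. Since $\varepsilon=-\ln(1-1/c)\le2/c$, part 2 follows. □

With $u(Y)=|Y|$, $\theta=k=l$ and $\delta=1/2$, this matches Theorem 3 up to a constant factor.

## 6 Skewed Microdata

Now let the requirement be *l*-eligibility and let $u(Y)=|Y|$. Call a nonnegative real vector *l-eligible* if no entry exceeds $1/l$ of its sum.

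Here STEP-2 is easy. Let $S_v$ count the sampled records with value v, and let h be the largest integer with
$$\sum_v\min(S_v,h)\ge lh.\tag{2}$$
The highest count in any eligible subset satisfies (2). So Opt keeps $\min(S_v,h)$ randomly chosen records of each value v.

### 6.1 Secret Table Size

Let H be the largest real number with $\sum_v\min(F_v,H)\ge lH$. Equality holds at H. Put $M=qlH$.

**Theorem 6** For every table T, every valid ε-ignorable algorithm publishes at most M records in expectation. For $0<\delta<1$, with probability at least $1-\delta$,
$$|\mathrm{SM}_\varepsilon(T)|\ge M-3\sqrt{2lM\ln(3l/\delta)}-l.\quad■$$

*Proof:* Let $y_v$ be the expected number of published records with value v. The vector y is *l*-eligible, and $y_v\le qF_v$ by Property 1. For $x=\sum_vy_v/(ql)$ we get $\sum_v\min(F_v,x)\ge\sum_vy_v/q=lx$. So $x\le H$, which proves the first claim.

For the second claim, assume $M>0$. Let $\lambda=qH$ and $\eta=\sqrt{2\ln(3l/\delta)/\lambda}$. We must reach $(1-3\eta)M-l$ records, so assume $\eta<1/3$.

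Give value v the mass $\min(qF_v,\lambda)$. The masses sum to $l\lambda$. Start with one group for each value, and repeatedly merge two groups of mass below $\lambda/2$. At the end every group g has mass $\nu_g\le\lambda$, and at most one has mass below $\lambda/2$. So any collection of groups with total mass $V\ge\lambda$ has at most $2V/\lambda+1\le3V/\lambda$ members. In particular, there are at most $3l$ groups.

The number $S_g$ of sampled records in group g is binomial with mean at least $\nu_g$. By Chernoff's bound,
$$\Pr[S_g<\nu_g-\eta\lambda]\le e^{-\eta^2\lambda/2}=\delta/(3l).$$
With probability at least $1-\delta$, no group has this deviation. Assume so.

Let $h=\lfloor(1-3\eta)\lambda\rfloor$, and let j groups have $S_g\ge h$. If $j<l$, the other groups have mass $V\ge(l-j)\lambda$, and they contain at least $V-(3V/\lambda)\eta\lambda\ge(l-j)h$ sampled records. Whether or not $j<l$, therefore,
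$$\sum_v\min(S_v,h)\ge\sum_g\min(S_g,h)\ge lh.$$
By (2), at least $lh\ge(1-3\eta)M-l$ records are published. □

### 6.2 Public Table Size

Definition 2 admits more competitors. For small releases they gain only a constant factor in our bound.

**Corollary 2** Suppose A is valid and only weakly ε-ignorable, with $\varepsilon\le1$ and $k\le\varepsilon|T|/4$. Then Theorem 3 holds with 432 in place of 131. ■

For large releases they can gain more, and we can say exactly how much. Let the content of a record be just its SA value, one of $m\ge l$ values. For a probability vector f with positive entries, define
$$\Psi(f)=\min\Big\{\sum_vf_vz_v:\ z\in[0,1]^m,\ \ z_v\le e^\varepsilon z_w\text{ for all }v,w,\ \ \big(f_v(1-z_v)\big)_v\text{ is }l\text{-eligible}\Big\}.$$
This is a linear program, in which $z_v$ is the suppressed fraction of value v.

**Theorem 7** Fix ε, *l* and $m\ge l$. Let $T_n$ be tables of size n whose relative frequencies tend to a vector f with positive entries.

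1. For every valid weakly ε-ignorable algorithm, the expected suppression rate $E|T_S|/n$ on $T_n$ is at least $\Psi(f)-o(1)$.
2. One valid weakly ε-ignorable algorithm, which does not depend on f, has expected suppression rate $\Psi(f)+o(1)$. ■

Both results are proved in the Appendix.

**Example 2** Let $l=6$ and $e^\varepsilon=2$. Suppose one value has frequency 18% and ten others have 8.2% each. In the limit, unprotected minimal suppression removes 1.6% of the records. Protecting the contents of the suppressed records requires removing 9.6% (Theorem 7). Protecting their presence as well requires removing 50.8% (Theorem 6). ■

## 7 Conclusions

Minimal suppression can expose the people it removes, but after a random sample its consistency helps to protect them. Conversely, every anonymous algorithm that gives them pure ε-ignorability has a spread output, and a somewhat larger sample is then almost as likely to contain an equally useful valid subset. So one algorithm serves every requirement, utility and table, at a cost of O(log k) in ε for releases of up to k records. That cost is unavoidable. We leave open the corresponding questions for approximate privacy and for generalization.

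## Appendix

**Proof of Theorem 2(2).** We extend the distribution of Z to all tables, with a discount for records in excess of T.

For a table Y, put $\mu(Y)=\Pr[Z=Y_0]$ if Y is a renaming of some $Y_0\subseteq T$, and $\mu(Y)=0$ otherwise. This is well defined because Z is symmetric in copies. Let $X(a)$ count the records with content a in a table X, and let $d(X)=\sum_a\max(0,X(a)-T(a))$. For $B\subseteq X$, define
$$G(X,B)=(1-q)^{d(X)}\sum_{B\subseteq Y\subseteq X}\mu(Y).$$

We show that $G(X,B)\le q^{|B|}$, by induction on $|X|-|B|$. If $d(X)=0$, then X is a renaming of a subset of T, and the bound holds because Z is q-spread. Otherwise choose a with $X(a)>T(a)$. If B contains all records of X with content a, then $G(X,B)=0$. If not, take such a record $r\notin B$. Since $d(X-r)=d(X)-1$,
$$G(X,B)=(1-q)\,G(X-r,B)+G(X,B+r)\le(1-q)q^{|B|}+q^{|B|+1}=q^{|B|}.$$

On input X, the algorithm outputs each $Y\subseteq X$ with probability $\frac12(1-q)^{d(X)}\mu(Y)$. It assigns the remaining probability $1-\frac12G(X,\varnothing)\ge\frac12$ to ∅. It is anonymous, and on T it behaves as claimed. Every nonempty output is a renaming of a possible value of Z, which gives the claim about validity.

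Now add a record r to X. Each term $\frac12(1-q)^{d(X)}\mu(Y)$ is multiplied by the same $\kappa\in\{1,1-q\}$. Also
$$G(X+r,\varnothing)=\kappa\,G(X,\varnothing)+G(X+r,\{r\}),$$
so $G(\cdot,\varnothing)$ changes by at most q. The remaining probability therefore changes by at most $q/2$, and hence by a factor of at most $1+q\le e^\varepsilon$. So Definition 1 holds. □

**Proof of Corollary 2.** The proof of Theorem 3 uses privacy only in (1). Since $48\cdot9=432$, it suffices to show, for $B\subseteq T$ with $|B|\le k$, that
$$\Pr[B\subseteq A(T),\ |A(T)|\le k]\le(9\varepsilon)^{|B|}.$$

Let $n=|T|$ and $b=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Note that $b|B|\le n/4$. Take any $C\subseteq T\setminus B$ of size $(b-1)|B|$, and overwrite its contents to obtain $b-1$ copies of each record of B. The bundle argument of Theorem 2(1), with Definition 2 applied once for each overwritten record, gives
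$$b^{-|B|}\ge e^{-\varepsilon|C|}\Pr[B\subseteq A(T),\ A(T)\cap C=\varnothing].$$

Now draw C uniformly, one record at a time. Each draw is from at least $3n/4$ records, so it misses a given set of at most k records with probability at least $1-\varepsilon/3\ge e^{-\varepsilon/2}$. Averaging over C bounds the required probability by
$$e^{3\varepsilon|C|/2}\,b^{-|B|}\le(2e^{3/2}\varepsilon)^{|B|}\le(9\varepsilon)^{|B|}.\quad□$$

**Proof of Theorem 7(1).** By anonymity, the probability of publishing a given subset depends only on its count vector y and the count vector F of the table. Write it as $\omega(y\mid F)$, and put $D=F-y$.

Fix $v\ne w$ and let $a=\lfloor\sqrt n\rfloor$, with n large. Obtain F′ from F by changing a records from v to w. If $D_v\ge a$, the changed records can be chosen outside the subset, so $\omega(y\mid F')\ge e^{-\varepsilon a}\omega(y\mid F)$. Meanwhile the number of subsets with count vector y is multiplied by
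$$\prod_{i=0}^{a-1}\frac{D_v-i}{F_v-i}\cdot\frac{F_w+1+i}{D_w+1+i}\ \ge\ \rho^a,\qquad\text{where }\ \rho=\frac{\max(0,D_v-a)/F_v}{(D_w+a)/F_w}.$$

The output probabilities under F′ sum to 1. Hence $E[(e^{-\varepsilon}\rho)^a]\le1$ under F. By Markov's inequality, $\rho\le\exp(\varepsilon+n^{-1/4})$ with probability $1-o(1)$.

So with probability $1-o(1)$, the fractions $z_v=D_v/F_v$ satisfy $z_v\le e^\varepsilon z_w+O(n^{-1/4})$ for all v, w. The output is *l*-eligible, so every limit point of such vectors z is feasible for $\Psi(f)$. By compactness, the suppression rate on this event is at least $\Psi(f)-o(1)$. □

**Proof of Theorem 7(2).** The algorithm applies the idea of SM-suppression to a random fraction τ of the table and keeps the rest. Below a size that depends only on ε and m, it publishes nothing. Otherwise let $\alpha=n^{-1/4}$, $\beta=e^{-(\varepsilon-\alpha)}$ and $\Delta=n^{2/3}$, and proceed as follows.

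1. Add independent Laplace noise of scale $2/\alpha$ to each $F_v$, giving $\tilde F_v$.
2. Consider the pairs of a number $\tau\in\{0,1/n,\dots,1\}$ and an *l*-eligible integer vector g with
$$(1-\tau)\tilde F_v+\Delta\le g_v\le(1-\beta\tau)\tilde F_v-\Delta\quad\text{for all }v.$$
Choose one that maximizes $\sum_vg_v$. If there is none, set $\tau=1$ and $g=0$.
3. Label each record independently as *forced* with probability $1-\tau$, *dropped* with probability $\beta\tau$, and *optional* otherwise.
4. Select the largest *l*-eligible set that contains every forced record and no dropped record, breaking ties by random weights. If there is none, *fail* and select ∅.
5. Publish ∅ with probability $1/n$, and the selected set otherwise.

*Failure is rare.* If $\tau=1$ and $g=0$, then ∅ is allowed in step 4. Otherwise suppose every noise term is at most $\Delta/2$ in size, and the numbers of forced and of undropped records of each value are within $\Delta/2$ of their means given τ. Then some set with count vector g is allowed. By the Laplace tail and Hoeffding's inequality, these conditions fail with probability $\exp(-\Omega(n^{1/3}))$, uniformly over tables of size n.

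*Privacy.* Hold β fixed. Let $p_\tau(Y\mid X)$ be the probability that steps 3 and 4, run on X with parameter τ, select Y without failing. Let $|T|=n-1$ and $Y\subseteq T$. If r is forced, Y is not selected from $T+r$. If r is dropped, the outcome is as on T. If r is optional and Y is selected, then Y is also selected without r, as in Property 2. Hence
$$\beta\tau\,p_\tau(Y\mid T)\le p_\tau(Y\mid T+r)\le\tau\,p_\tau(Y\mid T).$$

Changing the content of r changes the probability of each τ by a factor of at most $e^\alpha$ [7]. So it changes the probability of selecting Y without failing by a factor of at most $e^\alpha/\beta=e^\varepsilon$. Failure and step 5 add a further term to the probability of ∅. For large n this term lies in $[1/n,\,e^\varepsilon/n]$ on every table. Thus Definition 2 holds.

*Suppression.* For a small $c>0$, the vector with entries $1-c/f_v$ is feasible for $\Psi(f)$, because $m\ge l$. It lies in $(0,1)^m$ and satisfies the ratio constraints strictly. Mix it into an optimal solution. For any $\gamma>0$, this gives a feasible z of value at most $\Psi(f)+\gamma$ and a number $\tau_0\in(0,1)$ with $e^{-\varepsilon}\tau_0<z_v<\tau_0$ for all v.

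Let $y_v=nf_v(1-z_v)$, $h=\lfloor\sum_vy_v/l\rfloor$ and $g_v=\min(\lceil y_v\rceil,h)$. Since y is *l*-eligible, $|g_v-y_v|\le1$ and $g_v\ge y_v\,lh/\sum_wy_w$. So $\sum_vg_v\ge lh$, and g is *l*-eligible.

With probability $1-o(1)$, this g and the grid point nearest to $\tau_0$ satisfy the inequalities of step 2, since their slack is linear in n. So with probability $1-o(1)$, at least $\sum_vy_v-m$ records are published. The expected suppression rate is at most $\Psi(f)+\gamma+o(1)$, and γ is arbitrary. □
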